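# A Superlinear Hardness Bound for k-median under Approximate Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distance measures used in clustering obey the triangle inequality only up to a factor $\lambda$. Agarwal, Jaiswal and Pal [AJP13] analyse k-means++ for such measures on approximation-stable data with large clusters, and obtain a factor quadratic in $\lambda$. When every data point may be a center, one expects a linear factor to be achievable. This is so for k-center, and it has been claimed without proof for k-median. We show that it is false unless P = NP: for every sufficiently large constant $\lambda$, k-median is NP-hard to approximate within $\Omega(\lambda^{4/3}/\log\lambda)$. The same construction shows that in general metrics, for every sufficiently large constant integer $p$, minimizing the $\ell_p$ norm of the distances to $k$ centers is NP-hard within a factor $2.14$. Here too every point may be a center, so the factor 2 of k-center, the case $p=\infty$, is not approached as $p$ grows. Both results hold under approximation stability if small clusters are allowed. With large clusters and strong enough stability, a linear factor is achievable.

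## 1 Introduction

We study the k-median problem for a general distance measure:

> The input is an integer $k$, a multiset $\mathcal X$ of $n$ points, and a table of distances $D(x,y)\ge0$. The goal is to choose a set $S\subseteq\mathcal X$ of at most $k$ centers that minimizes
> $$\phi_S(\mathcal X)=\sum_{x\in\mathcal X}\min_{c\in S}D(x,c).$$

We write OPT for the minimum. It is essential in this paper that *every* point may be a center. The variant with a separate list of allowed centers is called the supplier version.

**Definition 1 ($\lambda$-approximate metric).** *Let $\lambda\ge1$. A symmetric $D$ with $D(x,x)=0$ is a $\lambda$-approximate metric if $D(x,z)\le\lambda\,(D(x,y)+D(y,z))$ for all $x,y,z$.*

This is the setting of [AJP13] with $\gamma=1$ and $\delta=1/\lambda$. The standard example is the power $d^p$ of a metric $d$, for which $\lambda=2^{p-1}$.

Theorem 3 of [AJP13] gives the k-means++ seeding algorithm [AV07] a factor $8\lambda^2$, with probability $\Omega(1/k)$, on stable data with large clusters. Is a superlinear factor a weakness of sampling, or does the problem itself require one? There is good reason to expect $O(\lambda)$. Two points of an optimal cluster are only two steps apart, through their center, so a typical point of the cluster can replace that center at a loss of $2\lambda$. We show that no efficient algorithm can turn this observation into an $O(\lambda)$-approximation, unless P = NP.

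**Previous work** Approximate metrics appear in the work of Mettu and Plaxton [MP03] and in the analyses of k-means++ in [JG12, AJP13]. Several results support the linear guess. The algorithm of Gonzalez [G85] gives $2\lambda$ for k-center. LP filtering [LV92] gives $O(\lambda)$ for k-median if $O(k)$ centers may be used. For $D=d^p$, Goyal et al. [GJK20] come arbitrarily close to $2^p$ with exactly $k$ centers, in time $f(k)\,\mathrm{poly}(n)$. Chen et al. [CLLW13], while discussing the matroid version of the problem, record an earlier claim, made without proof, that most known k-median algorithms achieve $O(\lambda)$.

In polynomial time, Byrka et al. [BGH+26] come arbitrarily close to $(3^p+1)/2$ for $D=d^p$. For the supplier version this is optimal up to a constant factor, by the reduction from maximum coverage [JMS02]. That reduction leaves some clients three steps from every center. It loses this property once clients can be centers.

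Hardness without a supplier list has been studied directly. Cohen-Addad et al. [CKL21] prove factors $2-o(1)$ for $p=1$ and $4-o(1)$ for $p=2$, with centers anywhere in $\ell_\infty$. Anand and Lee [AL24] prove $1.416$ for $p=1$ in our model, under the Unique Games Conjecture. Every such bound that we know of is at most $2^p$, or $O(\lambda)$ for approximate metrics.

**Our results** Throughout, $k$ is part of the input.

**Theorem 1 (Main Theorem).** *There are absolute constants $c>0$ and $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$, it is NP-hard to approximate k-median on $\lambda$-approximate metrics within a factor $c\,\lambda^{4/3}/\ln\lambda$.*

**Clustering with $\ell_p$ norms** In a metric $d$, the $\ell_p$ clustering problem is to minimize $(\sum_x d(x,S)^p)^{1/p}$ over sets $S$ of at most $k$ data points. The k-center algorithm approximates it within $2n^{1/p}$, which tends to 2 when $p\gg\log n$. For constant $p$ the situation is different.

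**Theorem 2 ($\ell_p$ clustering).** *For every sufficiently large fixed integer $p$, it is NP-hard to approximate $\ell_p$ clustering in general metrics within a factor $2.14$.*

So for large $p$, the guarantee of [GJK20] cannot be matched in polynomial time unless P = NP.

**Small and large clusters** A *clustering* is a partition of $\mathcal X$ into $k$ parts. Its cost is obtained by serving each part from its best center in $\mathcal X$.

**Definition 2 ([BBG09]).** *A dataset is $(1+\alpha,\epsilon)$-approximation stable if every clustering of cost at most $(1+\alpha)\mathrm{OPT}$ can be turned into the optimal clustering by moving at most $\epsilon n$ points.*

In [AJP13], small clusters defeat k-means++. Here they defeat every efficient algorithm.

**Theorem 3 (Small clusters).** *Fix $\alpha>0$ and $0<\epsilon\le1$. Theorems 1 and 2 remain true for $(1+\alpha,\epsilon)$-approximation stable datasets, when no lower bound is placed on the cluster sizes.*

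For comparison, standard LP rounding gives the following.

**Theorem 4 (Large clusters).** *There is a polynomial-time $12\lambda^2$-approximation for k-median on $\lambda$-approximate metrics. Its factor is at most $8\lambda$ if the dataset is $(1+\alpha,\epsilon)$-approximation stable with $\alpha\ge16\lambda^2$ and every optimal cluster has more than $\epsilon n+1$ points.*

Against the LP itself we obtain a larger exponent, with no complexity assumption.

**Theorem 5.** *The standard LP relaxation of k-median, with every point a possible center, has integrality gap $\Omega(\lambda^{3/2})$ on $\lambda$-approximate metrics.*

Thus, if P $\ne$ NP, the best exponent of $\lambda$ lies between $4/3$ and $2$. We do not determine it. Our hard distance measures are purpose-built, and the results say nothing new about Euclidean distances or about $p=1,2$.

## 2 Proof of Theorems 1 and 2

The difficulty is that a client, used as a center, can imitate any center adjacent to it. Our construction does not forbid such imitation, but charges for each use. We start from a selection problem whose gap is so large that the imitations an algorithm can afford do not close it.

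### A selection problem

A *selection system* has a set of *ports* and $N$ *groups*, each consisting of $T$ *options*. Each option $i$ comes with a probability distribution $\nu_i$ on the ports. Given a set $Q$ of ports, an option is *rich* if $\nu_i(Q)\ge1/2$, and a group is *rich* if it contains a rich option.

**Lemma 1.** *Fix an integer $T\ge32$ and $\eta>0$, and let $q=\lfloor T/(4\ln T)\rfloor$. It is NP-hard to distinguish between the following kinds of selection system.*

- **Yes:** *there are a set $Q$ of $N/4$ ports and an option $i(j)$ in each group $j$ such that $\sum_j(1-\nu_{i(j)}(Q))\le\eta N$.*
- **No:** *for every set $Q$ of at most $2^{-19}qN$ ports, at most $N/8$ groups are rich.*

It is important that the gap is nearly linear in $T$. The proof is a long-code reduction. The test is related to that of Bansal and Khot [BK09], and the decoding follows Dinur et al. [DMR09]. We use two published results.

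A *2-to-1 game* is a bipartite multigraph $(U,V,E)$ with an exactly two-to-one map $\pi_{uv}:[2R]\to[R]$ on each edge. A labeling $\sigma$ satisfies the edge if $\pi_{uv}(\sigma(u))=\sigma(v)$. The value of the game is the largest fraction of edges satisfied by a labeling.

**Fact 1 (2-to-1 games with imperfect completeness [DKKMS18, KMS18]).** *For every $\eta'>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta'$ from value at most $\eta'$.*

For a function $f$ on a product space, with Efron–Stein decomposition $f=\sum_Jf_J$, put
$$\mathrm{Inf}_m^{\le\kappa}(f)=\sum_{J\ni m,\ |J|\le\kappa}\|f_J\|_2^2.$$
If $f$ takes values in $[0,1]$, these influences sum to at most $\kappa$. Let $\Gamma_\rho(a,b)$ be the probability that two $\rho$-correlated standard Gaussians lie below their $a$-quantile and $b$-quantile respectively.

**Fact 2 (Mossel [M10]).** *Fix a distribution on a finite set $\Omega_1\times\Omega_2$ with maximal correlation $\rho<1$, and fix $\xi>0$. There are $\tau>0$ and $\kappa$ such that the following holds for every $R$. If $F:\Omega_1^R\to[0,1]$ and $f:\Omega_2^R\to[0,1]$ satisfy $\mathbf E[Ff]>\Gamma_\rho(\mathbf EF,\mathbf Ef)+\xi$ under the product distribution, then some $m$ has $\mathrm{Inf}^{\le\kappa}_m(F)>\tau$ and $\mathrm{Inf}^{\le\kappa}_m(f)>\tau$.*

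Cauchy–Schwarz and Gaussian hypercontractivity (see [O14]) give
$$\Gamma_\rho(a,b)\le a^{1/(1+\rho^2)}\sqrt b\le a^{1-\rho^2}\sqrt b.\tag{1}$$

*Proof (of Lemma 1).* Take a game from Fact 1, with $\eta'\le\eta$ to be fixed below.

- For each $v\in V$ and $z\in[q]^R$, create $\deg(v)\,T^{2R}$ ports of type $(v,z)$.
- For each $u\in U$ and $w\in[T]^{2R}$, create $4\deg(u)\,q^{R-1}$ groups of type $(u,w)$.

There are then exactly $qN/4$ ports. Let $\beta=1-(1-1/T)^2$, so that $\beta\le2/T\le1/q$.

For option $i\in[T]$ of a group of type $(u,w)$, the distribution $\nu_i$ is sampled as follows. Choose a random edge $uv$ at $u$, and generate the coordinates of $z$ independently:

- If $w_l=i$ for some $l\in\pi_{uv}^{-1}(m)$, set $z_m=1$.
- Otherwise give $z_m$ each of the values $2,\dots,q$ with probability $\frac1{q(1-\beta)}$, and the value 1 with the remaining probability.

Output a random port of type $(v,z)$.

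*Yes case.* Let $\sigma$ satisfy a $1-\eta'$ fraction of the edges. Let $Q$ consist of the ports of types $(v,z)$ with $z_{\sigma(v)}=1$. Then $|Q|=N/4$. In a group of type $(u,w)$ select the option $w_{\sigma(u)}$. Its sampled port lies in $Q$ whenever the sampled edge is satisfied. For a random group, this edge is uniform in $E$, which gives the required bound.

*No case.* Fix an edge $uv$, take $w$ uniform, and generate $z$ for option 1. The $R$ pairs $\big((w_l)_{l\in\pi_{uv}^{-1}(m)},z_m\big)$ are independent and identically distributed, and $z_m$ is uniform on $[q]$. The two members of a pair depend on each other only through the events "some $w_l=1$" and "$z_m=1$". The first event has probability $\beta$ and implies the second, which has probability $1/q$. The maximal correlation is the correlation of these two events, so
$$\rho^2=\frac{\beta(q-1)}{1-\beta}\le\beta q\le\frac1{2\ln T}.\tag{2}$$
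Let $\tau,\kappa$ be given by Fact 2 for this distribution and $\xi=1/(128T)$. They depend only on $T$.

Suppose that $|Q|\le2^{-19}qN$ and that more than $N/8$ groups are rich. Let $f_v(z)$ be the fraction of the ports of type $(v,z)$ that lie in $Q$. Over a random edge $uv$, the mean of $\mathbf Ef_v$ is at most $2^{-17}$. Call an edge *heavy* if $\mathbf Ef_v>2^{-9}$. At most a $2^{-8}$ fraction of the edges are heavy.

Let $F_u(w)$ indicate that option 1 is rich in groups of type $(u,w)$, and put $\theta_u=\mathbf EF_u$. By symmetry among the symbols of $[T]$, at most a $T\theta_u$ fraction of the groups at $u$ are rich. Choose $u$ with probability proportional to its degree. With probability at least $1/16$ we have $\theta_u\ge1/(16T)$. With probability at most $1/32$, more than $1/8$ of the edges at $u$ are heavy. So with probability at least $1/32$ the first event holds and the second fails. Fix such a $u$.

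For each edge at $u$ we have $\mathbf E[F_u(w)f_v(z)]\le\theta_u$. By the definition of richness, the average of this quantity over the edges at $u$ is at least $\theta_u/2$. It is therefore at least $\theta_u/4$ on at least a third of them. Removing the heavy edges leaves more than a fifth of the edges at $u$. Since $\theta_u\ge T^{-2}$, on each remaining edge (1) and (2) give
$$\Gamma_\rho(\theta_u,\mathbf Ef_v)+\xi\le\exp(1)\,2^{-9/2}\,\theta_u+\theta_u/8<\theta_u/4.$$

Apply Fact 2, viewing $F_u$ as a function of $R$ pairs of coordinates. We obtain an $m$ that is influential for both functions. The degree-$\kappa$ influence of the $m$th pair on $F_u$ is at most $\sum_{l\in\pi_{uv}^{-1}(m)}\mathrm{Inf}_l^{\le2\kappa}(F_u)$. Hence some $l$ with $\pi_{uv}(l)=m$ satisfies
$$\mathrm{Inf}_l^{\le2\kappa}(F_u)>\tau/2\qquad\text{and}\qquad\mathrm{Inf}_m^{\le\kappa}(f_v)>\tau.$$
At most $4\kappa/\tau$ labels of any $u$ meet the first condition, and at most $\kappa/\tau$ labels of any $v$ meet the second. Give each vertex a random such label, or an arbitrary label if there is none. In expectation this satisfies at least a $\frac1{160}\cdot\frac{\tau^2}{4\kappa^2}$ fraction of the edges. Choosing $\eta'$ smaller than this gives a contradiction. $\square$

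### The dataset

Let $t\ge32$ and $\omega,\zeta\ge1$ be parameters. Take a selection system with $T=\lfloor t\rfloor$. We build a graph with the following vertices:

- every port $r$;
- for each group $j$, an *anchor* $a_j$ and a *target* $y_j$;
- for each option $i$, an *exit* $e_i$, a *hub* $h_i$, a *base* $b_i$, a *guard* $g_i$ and a *switch* $s_i$;
- for each option $i$ and each port $r$, a *reader* $x_{i,r}$.

Options of different groups have different names. The edges are shown in Figure 1.

```
                        r
                        |
                     x_{i,r}
                        |
a_j --- e_i --- h_i --- b_i --- g_i --- s_i --- y_j
```

**Fig. 1.** The edges for option $i$ of group $j$ and port $r$.

Edges have the following costs.

| edge | $a_je_i$, $h_ib_i$ | $e_ih_i$, $b_ix_{i,r}$ | $x_{i,r}r$ | $b_ig_i$, $g_is_i$ | $s_iy_j$ |
|---|---|---|---|---|---|
| cost | $1$ | $t$ | $t^2$ | $\omega$ | $\zeta$ |

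Vertices have the following weights.

| vertex | $a_j$ | $h_i$ | $x_{i,r}$ | $g_i$ | $y_j$ | all others |
|---|---|---|---|---|---|---|
| weight | $1$ | $1/t$ | $\nu_i(r)/t^2$ | $1/(t\omega)$ | $1/\zeta$ | $0$ |

Write $\mathrm{cost}(S)$ for the weighted k-median objective. The weights will be removed at the end. The number of centers is
$$k=NT+5N/4.$$

We need names for some sets of vertices. Here $i\in j$ means that $i$ is an option of group $j$.
$$A_j=\{a_j\}\cup\{e_i:i\in j\},\qquad Y_j=\{y_j\}\cup\{g_i,s_i:i\in j\},$$
$$H_i=\{h_i,b_i\}\cup\{x_{i,r}:\text{all }r\},\qquad B_i=H_i\cup\{e_i,g_i,s_i\},$$
$$P_r=\{r\}\cup\{x_{i,r}:\text{all }i\}.$$

Informally, a group needs $T+2$ centers: one in $A_j$, one in $Y_j$ and one in each $H_i$. It can leave some $H_i$ empty if the readers of $i$ are served through their ports. A reader can imitate its port, but opening it in place of a base is costly for the hub. The guards stop any one group from saving many centers.

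**Definition 3.** *A distance measure $D$ on the vertices is $\Lambda$-separating if the distance between the ends of each edge is at most its cost, and for every vertex $z$:*

- **(S1)** $D(a_j,z)\ge\Lambda$ *unless* $z\in A_j$;
- **(S2)** $D(h_i,z)\ge\Lambda$ *unless* $z\in\{e_i,h_i,b_i\}$;
- **(S3)** $D(x_{i,r},z)\ge\Lambda t^2$ *unless* $z\in H_i\cup P_r$;
- **(S4)** $D(g_i,z)\ge\Lambda t\omega$ *unless* $z\in B_i$;
- **(S5)** $D(y_j,z)\ge\Lambda\zeta$ *unless* $z\in Y_j$.

In the next two lemmas, $D$ is $\Lambda$-separating and all distances are at most $D_{\max}$.

**Lemma 2.** *For a Yes system with $\eta\le1/D_{\max}$, some $k$ centers have cost at most $8N$.*

*Proof.* Open the ports in $Q$. In group $j$, open $e_{i(j)}$, $s_{i(j)}$ and the $T-1$ bases $b_i$ with $i\ne i(j)$. These are $k$ centers in total.

In each group, the anchor pays at most 1, the target at most 1, and the guards together at most $T/t\le1$. The hubs pay at most $(T-1)/t+1\le2$. The readers of the unselected options pay at most $(T-1)/t\le1$. The readers of $i(j)$ pay at most $1+(1-\nu_{i(j)}(Q))D_{\max}$. Summing over the groups gives at most $7N+\eta ND_{\max}\le8N$. $\square$

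**Lemma 3.** *For a No system with $q\ge2^{21}$, every set $S$ of at most $k$ centers has $\mathrm{cost}(S)\ge2^{-20}(q/t)\Lambda N$.*

*Proof.* Suppose that $S$ is cheaper. Let $Q$ be the set of ports $r$ such that $P_r$ contains a center, and define richness with respect to $Q$. Consider the following counts:

- $n_1$ groups have no center in $A_j$;
- $n_2$ options have no center in $\{e_i,h_i,b_i\}$;
- $n_3$ options are not rich and have no center in $H_i$;
- $n_4$ options have no center in $B_i$;
- $n_5$ groups have no center in $Y_j$.

By (S1), (S4) and (S5), the anchors, guards and targets pay at least $(n_1+n_4+n_5)\Lambda$. By (S2), the hubs pay at least $n_2\Lambda/t$. For an option counted in $n_3$, the readers with $r\notin Q$ have total weight more than $1/(2t^2)$. By (S3) they pay at least $\Lambda/2$. Since $q\le t$, it follows that
$$n_1+n_3+n_4+n_5\le2^{-19}N\qquad\text{and}\qquad n_2\le2^{-20}qN.\tag{3}$$

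The sets $\{e_i,h_i,b_i\}$ are disjoint and contain no port or reader, and $NT-n_2$ of them contain a center. So at most $5N/4+n_2$ centers are ports or readers. Each of these lies in exactly one $P_r$. Therefore
$$|Q|\le5N/4+2^{-20}qN\le2^{-19}qN,$$
and at most $N/8$ groups are rich.

Now count centers group by group. In a rich group use the $T$ disjoint sets $B_i$. In any other group use the $T+2$ disjoint sets $A_j$, $Y_j$ and $H_i$ for $i\in j$. Sets from different groups are disjoint, and at most $n_1+n_3+n_4+n_5$ of all these sets lack a center. By (3),
$$|S|\ge NT+2\cdot\frac{7N}8-2^{-19}N>k,$$
a contradiction. $\square$

### Two separating distance measures

For $\mu\ge1$, define the $\mu$-*value* of a sequence of positive numbers by $\mathrm{val}(c_1)=c_1$ and
$$\mathrm{val}(c_1,\dots,c_m)=\mu\cdot\min_{1\le l<m}\max\{\mathrm{val}(c_1,\dots,c_l),\ \mathrm{val}(c_{l+1},\dots,c_m)\}.$$
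Equivalently, it is the minimum of $\max_l\mu^{\mathrm{depth}(l)}c_l$ over binary trees with leaves $c_1,\dots,c_m$ in order. Deleting a leaf increases no depth, so passing to a subsequence never increases the value.

Let $D_\mu(x,z)$ be the least $\mu$-value of the sequence of edge costs along a path from $x$ to $z$, with $D_\mu(x,x)=0$. This is symmetric. A path from $x$ to $y$ followed by a path from $y$ to $z$ contains a path from $x$ to $z$ as a subsequence. Hence
$$D_\mu(x,z)\le\mu\max\{D_\mu(x,y),D_\mu(y,z)\},$$
and $D_\mu$ is a $\lambda$-approximate metric for every $\lambda\ge\mu$.

**Lemma 4.**

*(a) Let $\omega=t^3$, $\zeta=t^5$ and $\mu=t^3$. Then $D_\mu$ is $t^4$-separating.*

*(b) Let $d$ be the shortest-path metric in which the edges of cost $1,t,t^2,\omega,\zeta$ have lengths $49,56,64,82,119$ respectively. Let $t=(8/7)^p$, $\omega=(82/49)^p$ and $\zeta=(119/49)^p$. Then $(d/49)^p$ is $(15/7)^p$-separating.*

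*In both cases the distances have an upper bound $D_{\max}$ that depends only on $t$.*

*Proof.* The condition on edges is immediate. Any two vertices are joined by a path of at most ten edges, which gives $D_{\max}$.

Each of (S1)–(S5) names a vertex and an exempt set containing it. Neither value nor length decreases when a path is extended. So it suffices to check the paths that start at the named vertex and stop on first leaving the exempt set. Each exempt set induces a tree, and the table lists all these paths, with subscripts omitted.

| condition | path | value in (a) | needed | length in (b) | needed |
|---|---|---|---|---|---|
| S1 | $a,e,h$ | $t^4$ | $t^4$ | 105 | 105 |
| S2 | $h,e,a$ | $t^4$ | $t^4$ | 105 | 105 |
| S2 | $h,b,x$ | $t^4$ | $t^4$ | 105 | 105 |
| S2 | $h,b,g$ | $t^6$ | $t^4$ | 131 | 105 |
| S3 | $x,b,g$ | $t^6$ | $t^6$ | 138 | 960/7 |
| S3 | $x,b,h,e$ | $t^7$ | $t^6$ | 161 | 960/7 |
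| S3 | $x,b,x',r'$ | $t^7$ | $t^6$ | 176 | 960/7 |
| S3 | $x,r,x',b'$ | $t^8$ | $t^6$ | 184 | 960/7 |
| S4 | $g,s,y$ | $t^8$ | $t^8$ | 201 | 9840/49 |
| S4 | $g,b,x,r$ | $t^8$ | $t^8$ | 202 | 9840/49 |
| S4 | $g,b,h,e,a$ | $t^9$ | $t^8$ | 236 | 9840/49 |
| S5 | $y,s,g,b$ | $t^9$ | $t^9$ | 283 | 255 |

For example, $g,b,x,r$ has costs $(t^3,t,t^2)$. Its two splits give $\mu\max\{t^3,\mu t^2\}=t^8$ and $\mu\max\{\mu t^3,t^2\}=t^9$. Since $960/7<138$ and $9840/49<201$, every requirement is met. $\square$

*Proof (of Theorems 1 and 2).* For Theorem 1, use Lemma 4(a) with $t=\lfloor\lambda^{1/3}\rfloor$. For Theorem 2, use Lemma 4(b). When $\lambda$ or $p$ is large enough, $q\ge2^{21}$. Apply Lemma 1 with $\eta=1/D_{\max}$.

To remove the weights, let $K$ be the number of vertices times $\lceil D_{\max}\rceil$. Replace a vertex of weight $W$ by $\lfloor KW\rfloor+1$ coincident points. The resulting dataset $\mathcal X$ has polynomial size and contains every vertex. For every nonempty $S$,
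$$K\,\mathrm{cost}(S)\le\phi_S(\mathcal X)\le K\,(\mathrm{cost}(S)+1).$$
By Lemmas 2 and 3, it is NP-hard to distinguish $\mathrm{OPT}\le9KN$ from $\mathrm{OPT}\ge2^{-20}(q/t)\Lambda KN$. The ratio of these bounds is $\Omega(\Lambda/\ln t)$.

In case (a) the ratio is $\Omega(\lambda^{4/3}/\ln\lambda)$. In case (b) it is $\Omega((15/7)^p/p)$, and the $p$th root of this tends to $15/7>2.14$. $\square$

## 3 Small Clusters

We prove Theorem 3 by padding, following the idea of Section 3 of [AJP13]. We add many distant points rather than one heavy point, because a heavy point could be split between clusters at no cost.

Take a dataset from Section 2, with $n$ points, $k$ centers and hardness factor $\varrho$. Add $n'=\lceil n/\epsilon\rceil$ new points and allow $k+n'$ centers. Each new point is at distance $L>(1+\alpha+\varrho)\,nD_{\max}$, as measured by $D$, from every other point. Since $L\ge D_{\max}$, the measure is still a $\lambda$-approximate metric, or still the $p$th power of a metric.

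The old optimum is at most $nD_{\max}$, and a set of centers that omits a new point costs at least $L$. So the optimum is unchanged. Moreover, every $\varrho$-approximate solution consists of all the new points together with a $\varrho$-approximate solution of the old instance.

A cluster that contains a new point and any other point also costs at least $L$. Hence every new point is a cluster by itself in every $(1+\alpha)$-approximate clustering. Two such clusterings differ on at most $n\le\epsilon(n+n')$ points. The padded dataset is therefore $(1+\alpha,\epsilon)$-approximation stable. $\square$

## 4 Proof of Theorems 4 and 5

The standard relaxation minimizes $\sum_{x,f\in\mathcal X}D(x,f)z_{xf}$ subject to
$$\sum_fz_{xf}=1,\qquad0\le z_{xf}\le o_f,\qquad\sum_fo_f\le k.$$
Fix an optimal solution of value LP, and let $c_x=\sum_fD(x,f)z_{xf}$. We use the rounding method of [LV92, CGTS02], keeping track of $\lambda$.

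Scan the points in nondecreasing order of $c_x$. If an existing *representative* $v$ has $D(x,v)\le8\lambda c_x$, assign $x$ to $v$. Otherwise make $x$ a representative, assigned to itself. Opening all the representatives costs at most $8\lambda\,\mathrm{LP}$. The case $k=1$ can be solved exactly, so assume $k\ge2$.

**Lemma 5.** *If there are more than $k$ representatives, one can find in polynomial time $k$ of them with cost at most $12\lambda^2\,\mathrm{LP}$, and $k-1$ of them with cost at most $16\lambda^2\,\mathrm{LP}$.*

*Proof.* Let there be $k+m$ representatives. Let $n_v$ be the number of points assigned to $v$, and let $L_v$ be the distance from $v$ to the nearest other representative. The order of the scan gives $L_v>8\lambda c_v$ and $\sum_vn_vc_v\le\mathrm{LP}$.

The balls $\{f:D(v,f)<L_v/(2\lambda)\}$ are disjoint by the approximate triangle inequality. By Markov's inequality, the ball of $v$ has total opening at least $1-\psi_v$, where $\psi_v=2\lambda c_v/L_v<1/4$. Hence $\sum_v\psi_v\ge m$.

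Join each representative to its nearest one, breaking ties by a fixed order on pairs. The result is a forest. One class $I$ of a proper 2-coloring has $\sum_{v\in I}\psi_v\ge m/2$.

Let $m'\in\{m,m+1\}$, so that $m'\le2m$. The numbers $(2m'/m)\psi_v$ for $v\in I$ lie in $[0,1]$ and sum to at least $m'$. So $|I|\ge m'$, and the $m'$ smallest values of $n_vL_v$ in $I$ sum to at most
$$\frac{2m'}m\sum_{v\in I}\psi_vn_vL_v\le\frac{4\lambda m'}m\,\mathrm{LP}.$$
Close these $m'$ representatives. Their nearest representatives are outside $I$ and stay open. A point $x$ assigned to a closed $v$ now pays at most $\lambda(D(x,v)+L_v)$. The total cost is at most $(8+4m'/m)\lambda^2\,\mathrm{LP}$. $\square$

*Proof (of Theorem 4).* Output all the representatives if there are at most $k$, and use Lemma 5 otherwise. This gives the factor $12\lambda^2$.

Under the stability hypothesis the second case cannot occur, by an argument from [ABS10]. If it did, Lemma 5 would give a partition into $k-1$ parts of cost at most $16\lambda^2\,\mathrm{OPT}\le(1+\alpha)\mathrm{OPT}$. Splitting off one point as a $k$th part does not raise the cost. Whichever optimal cluster is matched to this singleton, more than $\epsilon n$ of its points have to be moved. This contradicts stability. So the output costs at most $8\lambda\,\mathrm{LP}$. $\square$

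*Proof (of Theorem 5).* We may assume that $\lambda$ is large. Let $t=T=\lfloor\sqrt\lambda\rfloor$. Build the graph of Section 2 for two groups and $T$ ports, with every $\nu_i$ uniform, and delete the guards, switches and targets. Use $D_\mu$ with $\mu=t^2$, and set $k=2T+1$.

Open each base to extent $1-1/T$, and each exit and port to extent $1/T$. The total opening is $k$. Every vertex of positive weight can be served fully by its neighbours. The anchors pay at most 2, the hubs at most 4 and the readers at most 4. So the fractional cost is at most 10.

Now evaluate, with $\mu=t^2$, those paths in the table of Lemma 4 that survive the deletion. An anchor or hub is at distance at least $\mu t=t^3$ from every vertex outside its exempt set. For a reader this distance is at least $\mu^2t=t^5$.

Take any set of at most $k$ centers. If some $A_j$ contains no center, the cost is at least $t^3$. Otherwise one of the $2T$ sets $H_i$ contains no center, and there are two cases.

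- At most $T/2$ of the sets $P_r$ contain a center. Then the readers of $i$ pay at least $\frac12t^{-2}t^5=t^3/2$.
- More than $T/2$ of them do. Then more than $T/2$ centers are ports or readers, so at least $T/2-1$ of the sets $\{e_{i'},h_{i'},b_{i'}\}$ contain no center. Their hubs pay at least $(T/2-1)t^2$.

Every integral solution therefore costs $\Omega(t^3)=\Omega(\lambda^{3/2})$. Removing the weights as in Section 2 scales the integral and fractional costs by $K$ and adds at most $K$ to each, which preserves the gap up to a constant factor. $\square$
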